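# The hybrid projected subgradient-proximal algorithm in Hilbert spaces: a short proof of weak convergence and a counterexample to strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gebrie and Wangkeeree stated that their projected subgradient-proximal algorithm converges strongly to a solution of a fixed point set-constrained split equilibrium problem in real Hilbert spaces. We show that this statement is false in every infinite-dimensional space, and we give a short proof of a corrected version. Under their hypotheses on the bifunctions and the parameters, and assuming that a solution exists, the iterates converge weakly to a solution, and their projections onto the solution set converge strongly to the same point. If the space containing the iterates is finite-dimensional, the published conclusion holds in full. The proof also covers their algorithm with adaptive step-sizes when its relaxation parameters stay in a compact subinterval of $(0,2)$.

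**Keywords:** nonexpansive mappings; split equilibrium problem; pseudomonotone bifunction; projected subgradient-proximal algorithm; weak convergence; counterexample

## 1 Introduction

Split problems ask for a solution of one problem whose image under a linear operator solves another. They go back to the feasibility model of Censor and Elfving [1]. Fixed point and equilibrium versions were studied by Censor and Segal [2] and by Kazmi and Rizvi [3].

Let $C$ and $D$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded, linear and nonzero. We are given nonexpansive mappings $T:C\to C$ and $V:D\to D$, and bifunctions $f:C\times C\to\mathbb R$ and $g:D\times D\to\mathbb R$. Write
$$\mathrm{SEP}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},$$
and define $\mathrm{SEP}(g,D)$ likewise. The problem of Dinh, Son and Anh [4] is to find a point of
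$$S=F\cap \mathrm{SEP}(f,C),\qquad\text{where}\quad F=\{z\in\operatorname{Fix}T: Az\in \operatorname{Fix}V\cap \mathrm{SEP}(g,D)\}. \tag{1}$$

The inexact subgradient method of Santos and Scheimberg [5] was combined with fixed point iteration by Anh and Muu [6], and with a proximal step by Hieu [7]. Gebrie and Wangkeeree [8] used both devices for problem (1). Their main result [8, Theorem 3.4] asserts that the iterates $x^k$ converge strongly to some $p\in S$, and that $P_S(x^k)\to p$.

**This theorem cannot be proved at its stated strength, because it is false.** Its proof finds a weak cluster point $p\in S$, notes that $\|x^k-p\|$ converges, and concludes that $x^k\to p$. An orthonormal sequence shows that this inference is invalid. Nor can another argument succeed: the algorithm contains the Krasnoselskii–Mann iteration, which need not converge strongly, as Genel and Lindenstrauss showed [9]. Example 4.1 gives a complete counterexample, using a construction of Bauschke and Tung [10].

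Under the hypotheses of [8] we prove the following.

- In arbitrary Hilbert spaces, $x^k$ converges weakly to some $p\in S$, and $P_S(x^k)\to p$ strongly.
- If $\dim H_1<\infty$, or more generally if $\{x^k\}$ has a strongly convergent subsequence, every assertion of [8, Theorem 3.4] holds.

Together with the counterexample, this shows that the published theorem is valid for a given space $H_1$ exactly when $\dim H_1<\infty$.

Even weak convergence needs an argument that is absent from [8]. The usual estimates place one weak cluster point in $S$, whereas all of them must lie there. The closest weak convergence statements, for related algorithms, are [11, Theorem 1] and [12, Theorem 3.4]. In the cited versions, the passage from one cluster point to the whole sequence is asserted without proof. We make this passage by applying the basic estimate at points of the larger set $F$, and summing it up to the next index at which the equilibrium gap is small. Summation over such blocks is familiar for diminishing step-sizes; compare Alber, Iusem and Solodov [13]. Their argument uses increments of the order of the step-size, and the steps involving $T$ and $V$ need not be that small.

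The remaining ingredients are standard. The basic estimate and the first cluster point follow [5, 8], uniqueness of the cluster point in $S$ is Opial's argument [14], and convergence of the projections is a known feature of quasi-Fejér sequences [15]. These parts are shorter here than in [8]. The subgradient step needs only nonexpansiveness of $P_C$, one lemma handles all three fixed point conditions, and a single limit replaces the Cauchy sequence argument for $P_S(x^k)$. No result of [8] is used.

Section 2 lists the hypotheses and tools, Section 3 proves convergence, and Section 4 contains the counterexamples.

## 2 Preliminary

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. The metric projection $P_\Delta$ onto a nonempty closed convex set $\Delta$ is nonexpansive. Expanding the squares shows that, for every $q$,
$$x^k\rightharpoonup p\quad\Longrightarrow\quad \|x^k-q\|^2-\|x^k-p\|^2\to\|p-q\|^2. \tag{2}$$

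**Lemma 2.1** *Suppose $a_k,c_k,\xi_k\ge0$, $a_{k+1}+c_k\le a_k+\xi_k$ and $\sum\xi_k<\infty$. Then $\{a_k\}$ converges and $\sum c_k<\infty$.*

*Proof* The nonnegative sequence $a_k+\sum_{i\ge k}\xi_i$ decreases by at least $c_k$ at step $k$. □

**Lemma 2.2** (Demiclosedness) *Let $\Delta$ be closed and convex, and let $U:\Delta\to\Delta$ be nonexpansive. If $x^k\in\Delta$, $x^k\rightharpoonup p$ and $Ux^k-x^k\to0$, then $p\in\operatorname{Fix}U$.*

*Proof* We have $p\in\Delta$ and $\|x^k-Up\|\le\|x^k-p\|+o(1)$. Since $\{x^k\}$ is bounded, (2) with $q=Up$ gives $\|p-Up\|^2\le0$. □

For $\epsilon\ge0$ and $x\in C$, put
$$\partial_\epsilon f(x,x)=\{w\in H_1:\langle w,y-x\rangle\le f(x,y)-f(x,x)+\epsilon\ \ \forall y\in C\}.$$
The hypotheses of [8] on the bifunctions are as follows.

**Condition A**

- (A1) $g(u,u)=0$ on $D$.
- (A2) $g(u,v)+g(v,u)\le0$ on $D\times D$.
- (A3) $\limsup_{s\downarrow0}g(sw+(1-s)u,v)\le g(u,v)$ for $u,v,w\in D$.
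- (A4) Each $g(u,\cdot)$ is convex and lower semicontinuous.

**Condition B**

- (B1) $f(x,x)=0$ on $C$.
- (B2) $f(y,x)\le0$ whenever $x\in\mathrm{SEP}(f,C)$ and $y\in C$.
- (B3) If $x\in\mathrm{SEP}(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in\mathrm{SEP}(f,C)$.
- (B4) If $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$, then $f(x^k,y^k)\to f(x,y)$.
- (B5) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
- (B6) Any sequence $w^k\in\partial_{\epsilon_k}f(x^k,x^k)$, with $\{x^k\}\subset C$ bounded and $\epsilon_k\to0$, is bounded.

**Lemma 2.3** ([16, Lemma 2.12]) *Assume Condition A and let $r>0$. For each $v\in H_2$ there is a unique $u=T_r^g(v)\in D$ such that*
$$g(u,y)+\tfrac1r\langle y-u,u-v\rangle\ge0\qquad\forall y\in D.$$
*The mapping $T_r^g$ is firmly nonexpansive, and its fixed point set is $\mathrm{SEP}(g,D)$. In particular,*
$$\|T_r^gv-z\|^2\le\|v-z\|^2-\|T_r^gv-v\|^2\qquad\forall z\in\mathrm{SEP}(g,D).$$

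**Remark 2.1** Under Conditions A and B the set $S$ is closed and convex, so $P_S$ is defined when $S\ne\emptyset$. Indeed, fixed point sets of nonexpansive mappings are closed and convex, and hence so is $F$. By (B5), it remains to check Minty's identity
$$\mathrm{SEP}(f,C)=\{y\in C:f(x,y)\le0\ \ \forall x\in C\}.$$
The inclusion $\subset$ is (B2). Conversely, take $y$ in the right-hand side and $x\in C$, and put $y_s=y+s(x-y)$ for $0<s<1$. Convexity gives $0=f(y_s,y_s)\le sf(y_s,x)$. Divide by $s$ and let $s\downarrow0$ to get $f(y,x)\ge0$ from (B4).

## 3 Main result

Throughout this section, Conditions A and B hold and $S\ne\emptyset$.

### 3.1 Projected subgradient-proximal algorithm

**Algorithm 3.1** ([8]) Choose $x^0\in C$ and parameters with
$$\rho_k\ge\rho>0,\quad \beta_k,\epsilon_k\ge0,\quad r_k\ge r>0,\quad 0<a<\delta_k<b<1,\quad 0<c\le\mu_k\le c'<\|A\|^{-2},$$
$$\sum\frac{\beta_k}{\rho_k}=\infty,\qquad\sum\frac{\beta_k\epsilon_k}{\rho_k}<\infty,\qquad\sum\beta_k^2<\infty.$$
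(In [8], $c'=b$.) For $k=0,1,\dots$, perform the following steps.

*Step 1.* Select $w^k\in\partial_{\epsilon_k}f(x^k,x^k)$.

*Step 2.* Put $\alpha_k=\beta_k/\max\{\rho_k,\|w^k\|\}$ and $y^k=P_C(x^k-\alpha_kw^k)$.

*Step 3.* Put $t^k=\delta_kx^k+(1-\delta_k)Ty^k$.

*Step 4.* Put $u^k=T^g_{r_k}(At^k)$ and $d^k=Vu^k-At^k$.

*Step 5.* Put $x^{k+1}=P_C(t^k+\mu_kA^*d^k)$.

We use the abbreviations
$$\lambda_k=2(1-\delta_k)\alpha_k,\qquad \xi_k=\frac{2\beta_k\epsilon_k}{\rho_k}+\beta_k^2,\qquad R_k=\|x^k-Ty^k\|^2+\|d^k\|^2+\|u^k-At^k\|^2.$$
Note that $\sum\xi_k<\infty$.

**Lemma 3.1** *There is $\kappa>0$ such that, for all $z\in F$ and all $k$,*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\lambda_kf(x^k,z)+\xi_k-\kappa R_k. \tag{3}$$

*Proof* Since $\alpha_k\|w^k\|\le\beta_k$, $\alpha_k\le\beta_k/\rho_k$ and $\langle w^k,z-x^k\rangle\le f(x^k,z)+\epsilon_k$, we have
$$\|y^k-z\|^2\le\|x^k-z-\alpha_kw^k\|^2\le\|x^k-z\|^2+2\alpha_kf(x^k,z)+\xi_k. \tag{4}$$
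The identity for the squared norm of a convex combination, with $\|Ty^k-z\|\le\|y^k-z\|$, gives
$$\|t^k-z\|^2\le\delta_k\|x^k-z\|^2+(1-\delta_k)\|y^k-z\|^2-\delta_k(1-\delta_k)\|x^k-Ty^k\|^2. \tag{5}$$
Both $V$ and $T^g_{r_k}$ fix $Az$, so
$$\|A(t^k-z)+d^k\|^2=\|Vu^k-Az\|^2\le\|u^k-Az\|^2\le\|A(t^k-z)\|^2-\|u^k-At^k\|^2.$$
Expanding the left side yields
$$2\langle t^k-z,A^*d^k\rangle\le-\|d^k\|^2-\|u^k-At^k\|^2. \tag{6}$$
Therefore
$$\|x^{k+1}-z\|^2\le\|t^k-z\|^2+\mu_k^2\|A^*d^k\|^2-\mu_k\bigl(\|d^k\|^2+\|u^k-At^k\|^2\bigr). \tag{7}$$
Combining (4), (5) and (7) gives (3) with $\kappa=\min\{a(1-b),\,c(1-c'\|A\|^2)\}$. □

**Lemma 3.2** *The sequences of Algorithm 3.1 have the following properties.*

(i) *For $z\in S$, the sequence $\|x^k-z\|$ converges and $\sum\lambda_k|f(x^k,z)|<\infty$. In particular, $\{x^k\}$ is bounded.*

(ii) *The differences $y^k-x^k$, $t^k-x^k$ and $u^k-Ax^k$ tend strongly to $0$, and every weak cluster point of $\{x^k\}$ lies in $F$.*

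(iii) $\sum\lambda_k=\infty$.

*Proof* (i) By (B2), $f(x^k,z)\le0$. Apply Lemma 2.1 to (3). This also gives $R_k\to0$.

(ii) We have $\|y^k-x^k\|\le\alpha_k\|w^k\|\le\beta_k\to0$. Together with $R_k\to0$, this shows that $t^k-x^k$, $u^k-Ax^k$, $Tx^k-x^k$ and $Vu^k-u^k$ tend to $0$. The inequality defining $u^k$ can be read as
$$u^k=T_r^g\Bigl(u^k+\frac r{r_k}(At^k-u^k)\Bigr),$$
so $\|T_r^gu^k-u^k\|\le\|At^k-u^k\|\to0$. If $x^{k_j}\rightharpoonup q$, then $u^{k_j}\rightharpoonup Aq$. Lemma 2.2, applied to $T$, $V$ and $T_r^g$, gives $q\in F$.

(iii) There is $N\ge1$ such that $\|w^k\|\le N$ whenever $\epsilon_k\le1/N$. Otherwise there would be indices $k_j$ with $\epsilon_{k_j}\le1/j$ and $\|w^{k_j}\|>j$, contrary to (B6). Considering the cases $\epsilon_k\le1/N$ and $\epsilon_k>1/N$, we obtain
$$\frac{\beta_k}{\rho_k}\le\Bigl(1+\frac N\rho\Bigr)\alpha_k+N\frac{\beta_k\epsilon_k}{\rho_k}\qquad\text{for all }k.$$
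Hence $\sum\alpha_k=\infty$. Finally, $\lambda_k\ge2(1-b)\alpha_k$. □

**Theorem 3.3** *Assume Conditions A and B and $S\neq\emptyset$. For the sequences of Algorithm 3.1 there is $p\in S$ such that:*

(i) *$x^k$, $y^k$ and $t^k$ converge weakly to $p$, and $u^k$ converges weakly to $Ap\in\operatorname{Fix}V\cap\mathrm{SEP}(g,D)$;*

(ii) *$P_S(x^k)\to p$ strongly;*

(iii) *if $\{x^k\}$ has a strongly convergent subsequence, then all four limits in (i) are strong.*

*Proof* Fix $x^*\in S$, and put $\varphi_k=-f(x^k,x^*)\ge0$ and $\tau_n=\sum_{k\ge n}\xi_k$. By Lemma 3.2, $\sum\lambda_k\varphi_k<\infty$ and $\sum\lambda_k=\infty$. Thus $\liminf\varphi_k=0$.

Take any indices $m_j\to\infty$ with $\varphi_{m_j}\to0$. A weak cluster point $p$ of $\{x^{m_j}\}$ lies in $F$ and satisfies $f(p,x^*)=0$ by (B4), so $p\in S$ by (B3). Moreover, $\{x^k\}$ has at most one weak cluster point in $S$. Indeed, if $p$ and $p'$ are such points, then $\|x^k-p'\|^2-\|x^k-p\|^2$ converges, and by (2) its limit equals both $\|p-p'\|^2$ and $-\|p-p'\|^2$. Hence there is a single $p\in S$ such that
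$$x^{m_j}\rightharpoonup p\quad\text{whenever } m_j\to\infty\text{ and }\varphi_{m_j}\to0. \tag{8}$$
Put $\ell=\lim\|x^k-p\|^2$. (If $\dim H_1<\infty$, then (8) already gives $\ell=0$, that is, $x^k\to p$.)

(i) Let $x^{n_j}\rightharpoonup q$ along some subsequence, so that $q\in F$. The number $M=\sup_k|f(x^k,q)|$ is finite, because by (B4) every subsequence of $\{f(x^k,q)\}$ has a convergent subsequence. After thinning out $\{n_j\}$, we may assume that
$$\sum_{k\ge n_j}\lambda_k\varphi_k\le j^{-2}.$$
Let $m_j$ be the first index $k\ge n_j$ with $\varphi_k\le1/j$. Then
$$\sum_{n_j\le k<m_j}\lambda_k\le j\sum_{n_j\le k<m_j}\lambda_k\varphi_k\le\frac1j.$$
Summing (3) with $z=q$ over this possibly empty range gives
$$\|x^{m_j}-q\|^2\le\|x^{n_j}-q\|^2+\frac Mj+\tau_{n_j}.$$
By (8) and (2), the left side tends to $\ell+\|p-q\|^2$. Since $x^{n_j}\rightharpoonup q$, (2) shows that the right side tends to $\ell-\|p-q\|^2$. Hence $q=p$, and so $x^k\rightharpoonup p$. The other three limits follow from Lemma 3.2(ii).

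(ii) Put $p^n=P_S(x^n)$. For $m>n$, (3) and (B2) give
$$\|x^m-p^n\|^2\le\|x^n-p^n\|^2+\tau_n\le\|x^n-p\|^2+\tau_n.$$
Letting $m\to\infty$ and using (2), we get $\ell+\|p-p^n\|^2\le\|x^n-p\|^2+\tau_n$. The right side tends to $\ell$, so $p^n\to p$.

(iii) A strongly convergent subsequence has limit $p$ by (i), so $\ell=0$. Now use Lemma 3.2(ii). □

**Corollary 3.4** *Under the hypotheses of Theorem 3.3, suppose that $\dim H_1<\infty$ or, more generally, that $T$ maps bounded sets to relatively compact sets. Then $x^k$, $y^k$, $t^k$ and $P_S(x^k)$ converge strongly to one point $p\in S$, and $u^k\to Ap$.*

*Proof* The sequence $\{Ty^k\}$ has a strongly convergent subsequence, and $x^k-Ty^k\to0$. □

**Remark 3.1** Read literally, (B5) and (B6) force $C=H_1$. For if $v\notin C$, $x=P_Cv$ and $w\in\partial_0f(x,x)$, then $w+k(v-x)\in\partial_0f(x,x)$ for every $k\ge0$. Our proof does not exploit this. It uses (B6) only in Lemma 3.2(iii), and only for the vectors selected in Step 1. All the results of this section therefore hold, for any closed convex $C$, if (B6) is replaced by boundedness of the selected sequence $\{w^k\}$.

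### 3.2 Modified projected subgradient-proximal algorithm

**Algorithm 3.2** ([8]) Take $r_k=r$ and make two changes to Algorithm 3.1. In Step 2, project onto $C_k$ instead of $C$, where $C_0=C$ and
$$C_k=\{z\in H_1:\langle t^{k-1}+\mu_{k-1}A^*d^{k-1}-x^k,\,z-x^k\rangle\le0\}\supset C\qquad(k\ge1).$$
In Step 5, given relaxation parameters $\theta_k>0$, use
$$\mu_k=\frac{\theta_k\|d^k\|^2}{2\|A^*d^k\|^2}\quad\text{if }A^*d^k\ne0,\qquad\mu_k=0\quad\text{otherwise}.$$

If $y^k\notin C$, we read $Ty^k$ as $TP_Cy^k$. In [8] the parameters $\theta_k$ are called $\eta_k$ and may range over a compact subinterval of $(0,4)$. Example 4.2 shows that this range is too large.

**Theorem 3.5** *Assume Conditions A and B, $S\ne\emptyset$, and $0<\theta\le\theta_k\le2-\theta$. Then Theorem 3.3 and Corollary 3.4 hold for Algorithm 3.2.*

*Proof* We have $x^k\in C_k$ and $F\subset C_k$, and $TP_C$ is a nonexpansive extension of $T$. So (4)–(7) and the bound $\|y^k-x^k\|\le\beta_k$ remain valid. If $A^*d^k\neq0$, then
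$$\mu_k\ge\frac{\theta}{2\|A\|^2},\qquad\mu_k\|A^*d^k\|^2\le\Bigl(1-\frac\theta2\Bigr)\|d^k\|^2.$$
If $A^*d^k=0$, then (6) gives $d^k=0$ and $u^k=At^k$. In both cases (3) holds with $\kappa=\min\{a(1-b),\,\theta^2/(4\|A\|^2)\}$. The proofs after Lemma 3.1 use nothing else about the two modified steps. □

## 4 Counterexamples

**Example 4.1** *In every infinite-dimensional real Hilbert space $H$, there are data satisfying all the hypotheses of [8, Theorems 3.4 and 3.9] for which none of $\{x^k\}$, $\{y^k\}$, $\{t^k\}$, $\{u^k\}$ converges strongly.*

Take $H_1=H_2=C=D=H$, $A=V=\mathrm{Id}$, $f=g=0$, and
$$\rho_k=r_k=1,\qquad\epsilon_k=0,\qquad\beta_k=\frac1{k+1},\qquad\delta_k=\frac12.$$
Use $\mu_k=\frac12$ in Algorithm 3.1 and $\theta_k=1$ in Algorithm 3.2. The parameter conditions hold with $a=c=\frac14$ and $b=c'=\frac34$. Conditions A and B hold too; for (B6), note that $\partial_\epsilon f(x,x)=\{0\}$. Here $S=\operatorname{Fix}T$ and $T_r^g=\mathrm{Id}$, so both algorithms reduce to
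$$y^k=x^k,\qquad x^{k+1}=t^k=u^k=\tfrac12(x^k+Tx^k). \tag{9}$$

It remains to choose $T$ and $x^0$. The construction is that of Bauschke and Tung [10, Theorem 7.1], with a shorter check of the scalar inequality involved.

Identify $L^2(\mathbb R)$ with a closed subspace of $H$. The functions $\gamma(s):\omega\mapsto(4/\pi)^{1/4}e^{-2(\omega-s)^2}$ satisfy
$$\langle\gamma(s),\gamma(s')\rangle=e^{-(s-s')^2}.$$
For $k\ge0$, put
$$h_k=\frac1{2(k+1)},\quad s_k=\sum_{i<k}h_i,\quad\sigma_k=\exp\Bigl(-\sum_{i<k}h_i^2\Bigr),\quad z^k=\sigma_k\gamma(s_k),\quad v^k=z^k-z^{k+1}.$$
The norms $\|z^k\|=\sigma_k$ decrease strictly to $e^{-\pi^2/24}>0$. Since $s_j\to\infty$, we have $\langle z^j,z^k\rangle\to0$ as $j\to\infty$ for each $k$. A strong limit of $\{z^k\}$ would therefore be nonzero and orthogonal to itself. So $\{z^k\}$ has no strong limit.

From $\sigma_k=\sigma_{k+1}e^{h_k^2}$ we get, for all real $s$,
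$$\langle\gamma(s_{k+1}+s),v^k\rangle=\sigma_{k+1}e^{-s^2}\bigl(e^{-s/(k+1)}-1\bigr). \tag{10}$$
In particular $\langle z^{k+1},v^k\rangle=0$. Now let $j>k$ and $s=s_{j+1}-s_{k+1}$, so that $0<s\le(j-k)/4$. The elementary bounds $e^x\le1/(1-x)$ for $0\le x<1$ and $e^{-x}\le1/(1+x)$ for $x\ge0$ give
$$e^{s/(j+1)}-1\le\frac s{j+1-s}\le\frac s{k+1+s}\le1-e^{-s/(k+1)}.$$
Hence, by (10),
$$\langle z^{j+1}-z^{k+1},v^j-v^k\rangle=\sigma_{j+1}\sigma_{k+1}e^{-s^2}\bigl(2-e^{-s/(k+1)}-e^{s/(j+1)}\bigr)\ge0.$$

Define $T0=0$ and $Tz^k=z^{k+1}-v^k$. Since $z^k=z^{k+1}+v^k$, we have $\|Tz^k\|=\|z^k\|$ and
$$\|z^j-z^k\|^2-\|Tz^j-Tz^k\|^2=4\langle z^{j+1}-z^{k+1},v^j-v^k\rangle\ge0.$$
So $T$ is nonexpansive on $\{0,z^0,z^1,\dots\}$. By the Kirszbraun–Valentine theorem [17], a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to all of $H$. Extend $T$ in this way. Then $0\in S$, and (9) with $x^0=z^0$ gives $x^k=z^k$ for all $k$. This proves the claim. □

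**Example 4.2** *With $\theta_k=2$, which [8, Theorem 3.9] allows, Algorithm 3.2 can diverge on the real line.*

Take $H_1=H_2=C=D=\mathbb R$, $f=g=0$, $A=T=\mathrm{Id}$ and $V=-\mathrm{Id}$, so that $S=\{0\}$. Let $x^0=1$ and $\rho_k=\theta_k=2$, and take $r_k,\epsilon_k,\beta_k,\delta_k$ as in Example 4.1. Then $y^k=t^k=u^k=x^k$, $d^k=-2x^k$ and $\mu_k=1$. Thus $x^k=(-1)^k$. □

## 5 Conclusion

Under Conditions A and B, with $S\ne\emptyset$, the estimate (3) leads to weak convergence of Algorithm 3.1 to a solution and to strong convergence of the projected iterates. When $H_1$ is finite-dimensional, this proves [8, Theorem 3.4] in full. In infinite dimensions that theorem is false, and strong convergence needs a further assumption, such as compactness of $T$. The same conclusions hold for Algorithm 3.2 when its relaxation parameters stay in a compact subinterval of $(0,2)$.
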